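# A short proof that near-optimal drifts can sample incorrectly

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion sampler integrates a stochastic differential equation whose drift is fitted by score matching. Montanari and Vu proved that, in the presence of an algorithmic threshold, a polynomial-time drift can be changed negligibly in mean square so that its samples are far from the target in Wasserstein distance, at every step size.

How much is needed to prove this? We show that their theorem, and its corollaries for sparse rank-one matrices, follow in a few lines from the fact that a lognormal variable has no exponential moments. The drift in this proof is unbounded, which their statements allow. For sparse rank-one matrices we also give a short second proof, in which the drift stays in the unit ball and the sample is zero with high probability.

## 1 Introduction

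### 1.1 Background

Diffusion sampling turns a denoiser into a sampler. Let $\mu$ be a probability measure on the unit ball of $\mathbb R^d$, and put
$$y_t=tx+W_t,$$
where $x\sim\mu$ and $W$ is an independent standard Brownian motion. This process is a diffusion with drift $\mathbb E[x\mid y_t]$. A sampler replaces that drift by a tractable function $\hat m$, fixes a step size $\Delta>0$, and runs
$$\hat y_0=0,\qquad \hat y_{t+\Delta}=\hat y_t+\Delta\,\hat m(\hat y_t,t)+B_{t+\Delta}-B_t,\tag{1}$$
with $B$ a standard Brownian motion. Its output at time $t$ is $\hat x_t=\hat m(\hat y_t,t)$.

Score matching evaluates a drift only along the ideal process $(y_t)$. The corresponding discrepancy between two drifts is
$$\mathcal D(\hat m,\hat m_0)=\int_0^\infty\mathbb E\|\hat m(y_t,t)-\hat m_0(y_t,t)\|^2\,dt .$$

The main theorem of Montanari and Vu [MV, Theorem 1] starts from a polytime drift $\hat m_0$. It produces another polytime drift $\hat m$ that samples incorrectly although $\mathcal D(\hat m,\hat m_0)$ is negligible. It assumes that $\hat m_0$ is small before a threshold $t_{\rm alg}$, and that a robust hypothesis test exists after it. Constructing this test for sparse rank-one matrices takes several appendices of random matrix estimates. We ask:

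> **Q:** Which of these ingredients does the conclusion require?

### 1.2 Summary of results

Write $W_1(X,Y)$ for the infimum of $\mathbb E\|X-Y\|$ over all couplings. The running example is the law $\mu_{n,k}$ of $x=uu^{\mathsf T}\in\mathbb R^{n\times n}$, with $u$ uniform on
$$\Omega=\{u\in\{0,\pm k^{-1/2}\}^n:\ \|u\|=1\}.$$

**1. (Theorem 1, Corollaries 3.1 and 3.3.)** The theorem of [MV] needs no threshold. Adding one exponential term to an arbitrary bounded polytime drift gives its three conclusions:

- **M1.** The new drift is polytime.
- **M2.** It is very close to the original drift in the sense of $\mathcal D$.
- **M3.** Its samples are far from $\mu$ in $W_1$, for all step sizes.

The proof is a one-dimensional Gaussian computation. It also gives both corollaries of [MV] on this result for $\mu_{n,k}$, with no random matrix theory.

**2. (Proposition 3.2, Theorem 2.)** The drift built in [MV] has a property that their statements do not record: it is bounded by one and outputs $0$ with high probability. We recover this too. For $\mu_{n,k}$ we do so by a shorter argument, which covers every step size and assumes less about $\hat m_0$.

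**Roadmap.** Section 2 discusses the scope of the results and earlier work. Section 3 contains the statements. Appendix A proves the first group of results and can be read alone. Appendices B–D prove the second.

**Notation.** The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), $\lambda_1$ is the largest eigenvalue, and $e_1$ is the first coordinate vector. *Grid times* are the elements of $\{0,\Delta,2\Delta,\dots\}$. We write $a\ll b$ for $a/b\to0$, and $c,C$ for positive absolute constants.

## 2 Discussion

**Setting.** As in [MV], algorithms act on real numbers, know parameters such as $t_{\rm alg}$, and may compute elementary functions and eigenvectors. The first group of results does not depend on the cost assigned to an exponential: Appendix A.3 obtains M1–M3 with a piecewise linear perturbation.

**Limitations.** The lower bound in Theorem 1 comes from rare, very large outputs, so it gives no lower bound in total variation. It applies even when $\hat m_0$ is the exact drift of an easy distribution. Thus M1–M3 alone are not evidence of a computational obstruction. That evidence lies in the bounded form, which is why we also treat it. We do not address the reduction theorems or the theorem on Lipschitz drifts in [MV].

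**Comparison with the original proof.** Theorem 1 uses no truncation, no test and no control of whole trajectories.

The bounded form does borrow from [MV]. The gated drift (3), the correlation test, the rounding of a top eigenvector and the use of rotational invariance are theirs. So is the short argument for Proposition 3.2, which we do not claim to simplify. The savings are in the long part, the application to $\mu_{n,k}$:

- One Brownian crossing bound replaces the time nets, the oscillation estimates and the second test for large times.
- The one-line inequality (8) replaces the coordinatewise analysis of eigenvectors.
- An explicit test vector replaces the imported deviation bound for the outlier eigenvalue. No resolvent formula is needed.
- In the very sparse regime, data splitting and the bias calculation for soft thresholding disappear.

**Further related work.** Hutzenthaler, Jentzen and Kloeden [HJK] showed that superlinear drifts make the moments of Euler schemes diverge. Examples with infinite moments, or infinite exponential moments, at a fixed step size appear in [KN, HJW].

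The closest result to Theorem 1 is due to Zhou [Zh, Theorem 3.1]. It shows that a superlinear tail perturbation of the exact score, arbitrarily small in $L^2$, makes Wasserstein distances diverge as the mesh tends to zero on a fixed horizon. Theorem 1 rests on the same principle. Choosing an exponential reduces the amplification to two steps. This lets one drift handle all step sizes and all late times, as the theorem of [MV] requires.

The spectral threshold in Appendix D is that of [BBP, FP]. The tridiagonal model is from [Tr, DE] and was applied to spiked matrices in [BV]. Entrywise thresholding followed by a spectral step is analyzed in [DM, CLR].

## 3 Nearby polytime drifts with incorrect sampling

Throughout, $\mu$ is supported on the unit ball, and $\hat m_0$ is a polytime drift with $\sup_{y,t}\|\hat m_0(y,t)\|\le1$.

### 3.1 General result

We first recall the hypotheses of [MV]. They involve a threshold $t_{\rm alg}(d)>0$ and rates $\eta_1,\eta_2,\delta$ that vanish as $d\to\infty$.

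**Assumption 1.** For all fixed $\varepsilon,\gamma>0$,
$$\int_0^{(1-\gamma)t_{\rm alg}}\mathbb P(\|\hat m_0(y_t,t)\|\ge\varepsilon)\,dt=O(\eta_1).$$

**Assumption 2.** Put $T=(1+\delta)t_{\rm alg}$. There are a constant $c_0\in(0,1)$ and a polytime test $\phi(y,t)\in\{0,1\}$ such that:

- (a) $\int_T^\infty\mathbb P(\phi(y_t,t)=0)\,dt=O(\eta_2)$.
- (b) With probability $1-o(1)$, we have $\phi(a+W_t,t)=0$ for all $t\ge T$ and all $\|a\|\le c_0t_{\rm alg}$.

The next theorem uses neither assumption.

**Theorem 1.** *Fix any $T\ge1$. Let $f(y,t)=\exp(\langle e_1,y\rangle-3t-T)$, and define*
$$\hat m(y,t)=\hat m_0(y,t)+f(y,t)\,e_1\quad(t>0),\qquad \hat m(y,0)=5e_1.\tag{2}$$

- **M1.** *The drift $\hat m$ is polytime.*
- **M2.** *$\mathcal D(\hat m,\hat m_0)\le e^{-2T}/2$.*
- **M3.** *For every $\Delta>0$ and every grid time $t\ge T$, we have $W_1(\hat x_t,x)\ge2$.*

The proof is in Appendix A.1. After one step the state is Gaussian, so the second step adds a lognormal variable, and every later output exponentiates that variable. The special value at $t=0$ serves only for a sampler that stops after a single step.

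**Corollary 3.1** ([MV, Theorem 1]). *Suppose that $\liminf_d\mathbb E\|x\|=\alpha>0$ and that Assumptions 1 and 2 hold. Then some polytime drift $\hat m$ satisfies $\mathcal D(\hat m,\hat m_0)=O(\eta_1\vee\eta_2)$ and, for every choice of step sizes,*
$$\inf_{t\in\mathbb N\Delta,\ t\ge(1+\delta)t_{\rm alg}}W_1(\hat x_t,x)\ge\alpha-o(1).$$

To deduce this, one only has to compare $e^{-T}$ with $\eta_2$. This is done in Appendix A.2.

### 3.2 Bounded drifts

Given $0<t_0<T$, $\varepsilon\in(0,1)$ and a test $\phi$, the gated drift of [MV] is
$$\hat m(y,t)=\hat m_0(y,t)\cdot\begin{cases}\mathbf 1\{\|\hat m_0(y,t)\|\le\varepsilon\},&t\le t_0,\\ 1,&t_0<t<T,\\ \phi(y,t),&t\ge T.\end{cases}\tag{3}$$

**Proposition 3.2** (after [MV]). *Under Assumptions 1 and 2, take $\varepsilon=c_0/8$ and $t_0=(1-\varepsilon)t_{\rm alg}$ in (3). Then $\mathcal D(\hat m,\hat m_0)=O(\eta_1\vee\eta_2)$. If $T/\Delta$ is an integer or $\Delta\le c_0t_{\rm alg}/2$, then with probability $1-o(1)$ we have $\hat x_t=0$ at all grid times $t\ge T$.*

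The proof in [MV] treats integer $T/\Delta$. For the drift (3), some condition on $\Delta$ is necessary in this generality. Appendix B proves the proposition and gives a counterexample without the condition.

### 3.3 Example: Sparse rank-one matrices

Let $\mu=\mu_{n,k}$, and assume one of the following two regimes:
$$t_{\rm alg}=\begin{cases}n/2,&\sqrt n\ll k\ll n\quad\text{(moderately sparse)},\\ k^2\log(n/k^2),&\sqrt{\log n}\ll k\ll\sqrt n\quad\text{(very sparse)}.\end{cases}$$
The second contains the very sparse range $(\log n)^2\ll k\ll\sqrt n$ of [MV]. In both regimes $t_{\rm alg}\gg\log n$. Theorem 1 with $T=t_{\rm alg}$ therefore gives the following at once.

**Corollary 3.3** (contains [MV, Corollaries 3.2 and D.1]). *Some polytime drift $\hat m$ satisfies $\mathcal D(\hat m,\hat m_0)=O(n^{-D})$ for every $D$, and $W_1(\hat x_t,x)\ge1$ for every $\Delta>0$ and every grid time $t\ge t_{\rm alg}$.*

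Here is the bounded form, now with no condition on the step size.

**Theorem 2.** *In either regime there are $T=(1+o(1))t_{\rm alg}$ and a drift with $\hat m(y,t)\in\{0,\hat m_0(y,t)\}$ for all $y,t$, such that:*

- **M1.** *The drift $\hat m$ is polytime.*
- **M2.** *For every $D>0$,*
$$\mathcal D(\hat m,\hat m_0)\le\int_0^{T/2}\mathbb P(\|\hat m_0(y_t,t)\|>1/5)\,dt+O(n^{-D}).$$
- **M3.** *With probability $1-o(1)$, we have $\hat x_t=0$ for all $\Delta>0$ and all grid times $t\ge T$. Hence the $W_1$ and total variation distances from $\hat x_t$ to $x$ are at least $1-o(1)$, uniformly over these $\Delta$ and $t$.*

Under Assumption 1 the integral in M2 is $O(\eta_1)$, and only the case $(\varepsilon,\gamma)=(1/5,1/3)$ is needed. Appendix C derives Theorem 2 from the next statement, which is proved in Appendix D.

**Proposition 3.4.** *In either regime there are an explicit $T=(1+o(1))t_{\rm alg}$ and a polytime map $\hat u(y,t)\in\Omega$ such that, for every $D>0$,*
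$$\int_T^\infty\mathbb P\big(|\langle\hat u(y_t,t),u\rangle|<0.9\big)\,dt=O(n^{-D}).$$

## Appendix A. Proof of Theorem 1 and Corollary 3.1

Put $b_t=\langle e_1,B_t\rangle$, a scalar Brownian motion.

### A.1 Proof of Theorem 1

M1 is clear from (2). Since $\langle e_1,y_t\rangle\le t+\langle e_1,W_t\rangle$, we have $\mathbb Ef(y_t,t)^2\le e^{-2t-2T}$. Integrating over $t$ gives M2.

For M3, let $F_t=f(\hat y_t,t)$. Under any coupling, $\|\hat x_t-x\|\ge F_t-2$. So it suffices to show that $\mathbb EF_t\ge4$. The first step of (1) gives $F_\Delta=e^{b_\Delta+2\Delta-T}$.

If $t=\Delta$, then $\mathbb EF_t=e^{5t/2-T}\ge e^{3/2}>4$.

If $t\ge2\Delta$, sum (1) and discard all the positive terms $F_s$ except $F_\Delta$. This gives $\langle e_1,\hat y_t\rangle\ge\Delta F_\Delta-t+b_t$. With $\kappa=\Delta e^{2\Delta-T}>0$, it follows that
$$F_t\ \ge\ \exp\big(\kappa e^{b_\Delta}+b_\Delta\big)\cdot\exp\big(b_t-b_\Delta-4t-T\big).$$
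The two factors are independent and positive. The first has infinite mean, because $\kappa e^z+z-z^2/(2\Delta)\to\infty$ as $z\to\infty$. Hence $\mathbb EF_t=\infty$. ∎

### A.2 Proof of Corollary 3.1

Let $T=(1+\delta)t_{\rm alg}$. For fixed $x$, the density of $\mathsf N(0,tI)$ relative to $\mathsf N(tx,tI)$ has second moment $e^{t\|x\|^2}\le e^t$. Cauchy–Schwarz and averaging over $x$ give
$$\mathbb P(\phi(W_t,t)=0)^2\le e^t\,\mathbb P(\phi(y_t,t)=0).$$
For large $d$, Assumption 2(b) makes the left side at least $1/2$ for all $t\ge T$. Assumption 2(a) then yields $e^{-T}=O(\eta_2)$. In particular $T\ge1$ for large $d$. Now apply Theorem 1, noting that $\alpha\le1$. ∎

### A.3 A variant without exponentials

This subsection is an alternative to A.1. Let $\lambda=200$. In (2), use instead
$$f(y,t)=\lambda\,(\langle e_1,y\rangle-2t-T)_+,\qquad \hat m(y,0)=(\lambda(T+2)+2)\,e_1 .$$
Since $z_+^2\le e^z$, we get $\mathcal D(\hat m,\hat m_0)\le2\lambda^2e^{-T}$. This suffices for Corollaries 3.1 and 3.3.

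For M3, put $Z_t=\langle e_1,\hat y_t\rangle-2t-T-1$ and $U_t=\mathbb E(Z_t)_+$. As before, $W_1(\hat x_t,x)\ge\lambda U_t-2$, so it suffices to prove $U_t\ge1$ at grid times $t\ge T$. For $t\ge\Delta$, (1) gives
$$Z_{t+\Delta}\ge(1+\lambda\Delta)Z_t+b_{t+\Delta}-b_t .$$
By conditional Jensen, $U_{t+\Delta}\ge(1+\lambda\Delta)U_t$.

If $\lambda\Delta\ge1$, then already $U_\Delta\ge\mathbb EZ_\Delta\ge1$. Otherwise, choose a grid time $s\in[T/4,T/2]$. Then $Z_s\ge b_s-7T/2$, so
$$U_s\ge\mathbb P(Z_s\ge1)\ge\mathbb P\big(\mathsf N(0,1)\ge9\sqrt T\big)\ge e^{-51T}.$$
In this case $1+\lambda\Delta\ge2^{\lambda\Delta}$, and therefore $U_t\ge2^{100T}e^{-51T}\ge1$ for $t\ge T$. ∎

## Appendix B. Proof of Proposition 3.2

We record three facts that hold for any drift of the form (3). First, $\|\hat m_0\|\le1$ implies
$$\mathcal D(\hat m,\hat m_0)\le\int_0^{t_0}\mathbb P(\|\hat m_0(y_t,t)\|>\varepsilon)\,dt+\int_T^\infty\mathbb P(\phi(y_t,t)=0)\,dt.\tag{4}$$

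Next, let $s_0$ be the first grid time greater than $t_0$, and let $s_1$ be the first grid time at least $T$. Put $a=\hat y_{s_1}-B_{s_1}$. The drift has norm at most $\varepsilon$ at grid times before $s_0$, and at most $1$ afterwards. Hence
$$\|a\|\le s_1-(1-\varepsilon)s_0.\tag{5}$$

Finally, the identity $\hat y_t=a+B_t$ persists from time $s_1$ for as long as the drift vanishes. By induction,
$$\phi(a+B_t,t)=0\ \text{ for all }t\ge s_1\quad\Longrightarrow\quad\hat x_t=0\ \text{ at all grid times }t\ge T.\tag{6}$$

In the setting of the proposition, (4) gives the bound on $\mathcal D$. Either condition on $\Delta$ implies $s_1\le T+c_0t_{\rm alg}/2$. So (5) gives $\|a\|\le(\delta+c_0/2+2\varepsilon)t_{\rm alg}\le c_0t_{\rm alg}$ for large $d$. Assumption 2(b) and (6) finish the proof. ∎

**Remark.** Let $\mu$ be uniform on $\pm e_1$, with $t_{\rm alg}=d$ and $\delta=1/d$. Take
$$\hat m_0(y,t)=\operatorname{sign}\langle e_1,y\rangle\,\mathbf 1\{t\ge d\}\,e_1,\qquad\phi(y,t)=\mathbf 1\{|\langle e_1,y\rangle|\ge t/3\}.$$
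Both assumptions hold with $c_0=1/4$. With $\Delta=d$, however, the drift (3) gives $\hat y_{2d}=\pm de_1+B_{2d}$. The test then equals $1$ with high probability, and by symmetry $W_1(\hat x_{2d},x)\to0$.

## Appendix C. Proof of Theorem 2

Let $h=k\log(2en/k)$, so that $|\Omega|\le e^h$. In both regimes $\log n\le h\ll t_{\rm alg}$. Take $T$ and $\hat u=\hat u(y,t)$ from Proposition 3.4, and use the drift (3) with
$$t_0=T/2,\qquad\varepsilon=1/5,\qquad\phi(y,t)=\mathbf 1\{\langle\hat u,y\hat u\rangle\ge0.7\,t\}.$$
M1 is clear.

For each $z\in\Omega$, the process $\langle z,W_tz\rangle$ is a standard Brownian motion. For $p,q>0$, such a process ever reaches the line $p+qt$ with probability $e^{-2pq}$. Since $t/10\ge(s+t)/20$ for $t\ge s$, a union bound gives
$$\mathbb P\big(\exists\,t\ge s,\ z\in\Omega:\ |\langle z,W_tz\rangle|\ge t/10\big)\le2e^{h-s/200}.\tag{7}$$

**Proof of M2.** If $|\langle\hat u,u\rangle|\ge0.9$ and $|\langle\hat u,W_t\hat u\rangle|<t/10$, then $\langle\hat u,y_t\hat u\rangle\ge0.71\,t$ and the test equals $1$. By Proposition 3.4 and (7), the last integral in (4) is therefore at most
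$$O(n^{-D})+400\,e^{h-T/200}=O(n^{-D}).$$

**Proof of M3.** Whatever the step size, $2s_0$ is a grid time greater than $T$. Hence $s_1\le2s_0$, and (5) gives $\|a\|\le0.6\,s_1$.

Apply (7) to $B$ with $s=T$. Outside an event of probability $o(1)$, which does not depend on $\Delta$,
$$\langle z,(a+B_t)z\rangle<0.6\,t+0.1\,t\qquad\text{for all }z\in\Omega,\ t\ge s_1 .$$
Thus (6) applies and all the outputs vanish. The distance bounds follow because $\|x\|=1$. ∎

## Appendix D. Proof of Proposition 3.4

### D.1 Auxiliary facts

We use four standard results.

- **(F1)** If $\Phi$ is a $K$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}\Phi\le K^2$, and $\mathbb P(\Phi\le\mathbb E\Phi-r)\le e^{-r^2/(2K^2)}$ for $r\ge0$ [BLM, Theorems 3.20 and 5.6].
- **(F2)** If $G$ is an $n\times n$ matrix of independent standard Gaussians, then $\mathbb E\lambda_1((G+G^{\mathsf T})/\sqrt{2n})\le2$ [DS, Theorem II.11].
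- **(F3)** If $w$ is uniform on the unit sphere of an $m$-dimensional subspace and $\|z\|\le1$, then $\mathbb P(\langle z,w\rangle\ge r)\le e^{-mr^2/2}$ for $r\ge0$ [Ba, Lemma 2.2].
- **(F4)** Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $2$ in absolute value. Put $\sigma^2=\max_i\sum_j\mathbb EX_{ij}^2$. Then $\mathbb P(\|X\|_{\rm op}\ge C\sigma+r)\le ne^{-cr^2}$ for $r\ge0$ [BvH, Corollary 3.12 and Remark 3.13].

We condition on $u$ throughout. In both regimes we compute a unit eigenvector $v$, and let $\hat u$ maximize $\langle z,v\rangle$ over $z\in\Omega$. This amounts to keeping the signs of the $k$ entries of $v$ of largest magnitude.

Since $\Omega=-\Omega$, the analysis may assume $\rho=\langle u,v\rangle\ge0$. Write $v=\rho u+\sqrt{1-\rho^2}\,w$, with $w\perp u$ a unit vector. When $\rho>0$, the inequality $\langle\hat u,v\rangle\ge\langle u,v\rangle$ gives
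$$\langle\hat u,u\rangle\ \ge\ 1-\frac{\sqrt{1-\rho^2}}{\rho}\,\max_{z\in\Omega}\langle z,w\rangle.\tag{8}$$

### D.2 Moderately sparse regime

This subsection uses only $1\le h\ll n$, which holds in both regimes. Put $\delta=(h/n)^{1/8}$ and let $t\ge T=(1+\delta)n/2$. Take $v$ to be a top eigenvector of
$$A=\frac{y_t+y_t^{\mathsf T}}{\sqrt{2nt}}=\theta uu^{\mathsf T}+Z,\qquad\theta=\sqrt{2t/n},\qquad Z=\frac{G+G^{\mathsf T}}{\sqrt{2n}},$$
where $G=W_t/\sqrt t$. Set $g=1-1/\theta$. For large $n$ we have $g\ge\delta/4$, so
$$ng^4\ge\sqrt{nh}/256\gg h.\tag{9}$$

**The top eigenvalue.** Complete $u$ to an orthonormal basis. Rotate $u^\perp$ so that the off-diagonal part of the first column of $Z$ points along the second basis vector. This rotation is independent of the remaining block, whose law is orthogonally invariant. So the step can be repeated on that block.

We obtain a basis, beginning with $u$, in which $Z$ is tridiagonal. Its diagonal entries are centered, and $Z_{j,j+1}$ has the law of $\chi_{n-j}/\sqrt n$. By (F1), $\mathbb E\chi_m\ge\sqrt{m-1}$, so $\mathbb EZ_{j,j+1}\ge1-2j/n$.

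In this basis, take the vector with coordinates $\xi_j=\sqrt{1-\theta^{-2}}\,\theta^{1-j}$. Its norm is deterministic and at most $1$. Also $\mathbb E\lambda_1(A)\ge\mathbb E\langle u,Au\rangle>0$. Therefore
$$\mathbb E\lambda_1(A)\ge\mathbb E\langle\xi,A\xi\rangle\ge(1-\theta^{-2})\Big[\theta+2\sum_{j\ge1}\theta^{1-2j}\Big(1-\frac{2j}n\Big)\Big]=\theta+\frac1\theta-\frac{4\theta}{n(\theta^2-1)}.$$
The sum could be extended to infinity because its terms with $j\ge n$ are negative.

**The overlap.** Let $\Gamma=\lambda_1(A)-\lambda_1(Z)$. From $\lambda_1(A)=\theta\rho^2+\langle v,Zv\rangle$ we get $\theta\rho^2\ge\Gamma$. Since $\theta+1/\theta-2=\theta g^2$, the last display, (F2) and (9) give, for large $n$,
$$\mathbb E\Gamma\ge\theta g^2-\frac4{ng}\ge\theta g^2-\frac{g^2}4 .$$
As a function of $G$, $\Gamma$ is $\sqrt{8/n}$-Lipschitz. Apply (F1) with $r=\sqrt\theta g^2/4$. Outside an event of probability at most $e^{-n\theta g^4/256}$,
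$$\rho^2\ge g^2\Big(1-\frac1{2\sqrt\theta}\Big).$$
Then $\rho^2\ge g^2/2$ and $1-\rho^2\le2/\theta+1/(2\sqrt\theta)\le5/(2\sqrt\theta)$. Hence
$$\frac{1-\rho^2}{\rho^2}\le\frac5{g^2\sqrt\theta}.\tag{10}$$

**Rounding.** Almost surely the top eigenvalue is simple and $0<\rho<1$. The law of $A$ is invariant under orthogonal maps fixing $u$, so $w$ is uniform on the unit sphere of $u^\perp$.

When (10) holds, (8) gives $\langle\hat u,u\rangle\ge0.9$ unless $\max_z\langle z,w\rangle>(g^2\sqrt\theta/500)^{1/2}$. By (F3), a union bound and (9),
$$\mathbb P(|\langle\hat u,u\rangle|<0.9)\le e^{-n\theta g^4/256}+e^{h-(n-1)g^2\sqrt\theta/1000}\le2e^{-c\sqrt{n\theta}}.$$
Since $dt=n\theta\,d\theta$ and $\theta\ge1$, the integral over $t\ge T$ is $O(ne^{-c\sqrt n/2})$. This is $O(n^{-D})$ for every $D$.

### D.3 Very sparse regime

Now put $L=\log(n/k^2)$, $\delta=L^{-1/4}$ and $T=(1+\delta)k^2L$. Then $L\to\infty$ and $T\ll n$. For $t\ge n$, use the estimator of D.2.

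For $T\le t<n$, let $Y=(y_t+y_t^{\mathsf T})/2$. Its entries above the diagonal are independent, with $Y_{ij}\sim\mathsf N(tu_iu_j,t/2)$. Take $v$ to be a top eigenvector of the matrix
$$H_{ij}=\operatorname{sign}(Y_{ij})\,\mathbf 1\{i\ne j,\ |Y_{ij}|\ge\sqrt{tL}\}.$$
For $i\ne j$, the following estimates hold uniformly in $t$.

- If $u_iu_j=0$, then $H_{ij}$ is centered. It is nonzero with probability at most $e^{-L}/\sqrt{\pi L}=o(k^2/n)$.
- If $u_iu_j\ne0$, then $t|u_iu_j|\ge\sqrt{(1+\delta)tL}$. So $H_{ij}\ne ku_iu_j$ with probability at most $e^{-(\sqrt{1+\delta}-1)^2L}=o(1)$.

Consequently $\|\mathbb EH-kuu^{\mathsf T}\|=o(k)$, and the variances in each row sum to at most $k+o(k^2)=o(k^2)$. By (F4), outside an event of probability at most $ne^{-ck^2}$,
$$\|H-kuu^{\mathsf T}\|_{\rm op}\le k/300 .$$
In that case $k\rho^2\ge\lambda_1(H)-k/300\ge k-k/150$. Bounding the maximum in (8) by $1$ gives $\langle\hat u,u\rangle\ge1-149^{-1/2}>0.9$.

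The interval $[T,n)$ therefore contributes at most $n^2e^{-ck^2}$ to the integral. This is $O(n^{-D})$ for every $D$, because $k^2\gg\log n$. ∎
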